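# A Sharp Square-Root Law for Act-Then-Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the *act-then-measure* (ATM) heuristic for Markov decision processes in which each measurement of the state costs $c$. For noiseless measurements, Krale, Simão and Jansen proved that ATM loses at most $c$ per discounted step. We improve this to $\min\{c,\sqrt{2c\Delta\delta}\}$, where $\Delta$ is the largest action gap and $\delta$ is the transition noise, and we determine the exact worst-case loss for all values of these parameters and of the discount factor. We also remove the assumption of noiseless measurements. Up to a lower-order term, $\delta$ is then replaced by $\delta+h/\beta$, where $h$ is the transition entropy and $\beta$ is the Bhattacharyya separation of the sensor. The leading constant is again optimal. Finally, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time planner improves the noiseless square-root guarantee by any constant factor.

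## 1 Introduction

An agent that maintains a machine or treats a patient often has to pay to find out what state the system is in. *Active measure POMDPs* describe such problems (Bellinger et al. 2021). When a measurement reveals the state exactly, the model is called an *action-contingent noiselessly observable MDP* (ACNO-MDP; Nam, Fleming and Brunskill 2021).

The ATM heuristic of Krale, Simão and Jansen (2023) chooses control actions from the Q-values of the fully observable MDP and then decides whether to measure. Their main theorem bounds its loss $\mathcal L$ in ACNO-MDPs by $c/(1-\gamma)$, the price of measuring at every step. No better bound for ATM exists in terms of $c$ and $\gamma$ alone. However, this bound gives no credit for skipped measurements, and its proof fails for noisy sensors, a setting those authors leave for future work.

In this paper, we prove that
$$
(1-\gamma)\,\mathcal L\;\le\;\min\Big\{c,\ \sqrt{2c\Delta\,(\delta+h/\beta)}\Big\}+(c+\Delta)\,\frac h\beta .
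$$
ACNO-MDPs are the case $\beta=\infty$, so this contains the earlier theorem. The bound does not depend on the number of states, actions or observations. As an example, fix $c$ and $\Delta$ and take an ACNO-MDP with $\delta\le1-\gamma$. The guarantee then improves from order $(1-\gamma)^{-1}$ to order $(1-\gamma)^{-1/2}$.

**Contributions.** We give 1) a loss bound for ATM that covers both noiseless and noisy measurements, 2) the exact worst-case loss in ACNO-MDPs, 3) an asymptotically matching lower bound for noisy measurements, and 4) a proof that efficient planners cannot beat the noiseless square-root law unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

## 2 Background

We first define the setting and the heuristic, and then review what is known about its loss.

### 2.1 Active Measure POMDPs

A model has finite sets of states $S$, control actions $A$ and observations $\Omega$. It also has transitions $P(s'\mid s,a)$, rewards $R(s,a)$, a sensor $O(o\mid s)$, a cost $c\ge0$, a discount factor $\gamma\in(0,1)$ and a known initial state $s_0$.

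At time $t$ the agent picks a pair $\langle a_t,m_t\rangle\in A\times\{0,1\}$, and the state moves to $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. If $m_t=1$, the agent observes a sample from $O(\cdot\mid s_{t+1})$. Otherwise it observes nothing. In an ACNO-MDP the sample is $s_{t+1}$ itself.

The model is known. As is standard in POMDP planning, a policy may use past actions, past observations and private randomness, but rewards are not observations. The belief $b_t$ is the conditional law of $s_t$ given this information. The value of a policy is
$$V(\pi)=\mathbb E\sum_t\gamma^t\big(R(s_t,a_t)-c\,m_t\big),$$
and $\pi^*$ is an optimal policy.

Let $V_{\rm MDP}$ and $Q_{\rm MDP}$ be the optimal value functions when the state is visible for free. Define the *gap* and the *Bhattacharyya coefficient* by
$$
g(s,a)=V_{\rm MDP}(s)-Q_{\rm MDP}(s,a),\qquad {\rm BC}(s,s')=\sum_o\sqrt{O(o\mid s)\,O(o\mid s')}.
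$$
Write $H$ for Shannon entropy in nats. A model *obeys* $(\Delta,\delta,h,\beta)$ if, for all $s$, $a$ and $s'\ne s$,
$$
g(s,a)\le\Delta,\qquad \max_{x}P(x\mid s,a)\ge1-\delta,\qquad H\big(P(\cdot\mid s,a)\big)\le h,\qquad {\rm BC}(s,s')\le e^{-\beta}.
$$
Here $\delta\in[0,1)$. We can take $\beta>0$ whenever distinct states have distinct observation laws. For ACNO-MDPs we take $\beta=\infty$ and $h/\beta=0$. Throughout,
$$u=\delta+h/\beta .$$

### 2.2 The Act-Then-Measure Heuristic

ATM uses the $Q_{\rm MDP}$ control rule of Littman, Cassandra and Kaelbling (1995). In belief $b$ it plays a maximizer of $\sum_s b(s)Q_{\rm MDP}(s,a)$, with ties broken in a fixed order. The expected gap of this action is
$$f(b)=\min_a\sum_s b(s)\,g(s,a).$$

With the control rule fixed, choosing $m_t$ is a discounted two-action MDP on beliefs. The *measuring value* is the optimal action value of measuring minus that of not measuring. The policy $\pi_{\rm ATM}$ measures when this difference is nonnegative. We always mean the exact action values, and use no linear representation of them.

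By Bellman optimality, $\pi_{\rm ATM}$ is at least as good as every policy with the same control rule, including randomized and history-dependent ones (compare Lemma 1 of Krale et al.). Its *loss* is
$$\mathcal L=V(\pi^*)-V(\pi_{\rm ATM}).$$

Telescoping $\gamma^tV_{\rm MDP}(s_t)$ gives the standard performance-difference identity
$$
D(\pi):=V_{\rm MDP}(s_0)-V(\pi)=\mathbb E\sum_t\gamma^t\big(g(s_t,a_t)+c\,m_t\big).
$$
We call $D(\pi)$ the *cost* of $\pi$. Since $D(\pi^*)\ge0$, every policy $\pi$ that uses the ATM control rule satisfies
$$
\mathcal L\le D(\pi)=\mathbb E\sum_t\gamma^t\big(f(b_t)+c\,m_t\big).\tag{1}
$$

### 2.3 Known Guarantees

**The bound for ATM pays for every step.** Krale et al. compare ATM with the policy that always measures. In an ACNO-MDP that policy has $f(b_t)=0$, so (1) gives $c/(1-\gamma)$. With a noisy sensor, $f(b_t)$ need not vanish.

**Truncation needs exponentially large models.** Kapoor and Nair (2025) solve ACNO-MDPs subject to at most $N$ consecutive unmeasured steps. They prove a loss of at most $\gamma^Nc/(1-\gamma)$, using an MDP with about $|S||A|^N$ states. Halving the earlier bound in this way takes $N$ of order $1/(1-\gamma)$. They also give instance-specific certificates computed from these truncations, and a cost threshold below which always measuring is optimal.

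## 3 A Square-Root Law for ATM

By (1), it suffices to construct one good measuring rule. Ours waits after a conclusive measurement and measures again at once after an inconclusive one. We first bound how inconclusive measurements can be in total.

### 3.1 Uncertainty After Measuring

For a belief $b$, put
$$e(b)=1-\max_s b(s),\qquad G(b)=1-\sum_s b(s)^2 .$$
With $e=e(b)$, the sum $\sum_s b(s)^2$ is at most $1-e$ and also at most $(1-e)^2+e^2$. Hence
$$
G(b)\ge e,\qquad G(b)\ge 2e(1-e).\tag{2}
$$
Let $I(p)$ be the mutual information between $s\sim p$ and $o\sim O(\cdot\mid s)$. The next lemma is an instance of a change-of-measure argument from statistical estimation (Barron and Cover 1991; Zhang 2006).

**Lemma 1.** *Let $b$ be the posterior after one measurement with prior $p$. Then*
$$
1-\sum_{s,s'}p(s)p(s')\,{\rm BC}(s,s')\le I(p),
$$
*and if $\beta>0$, then $\mathbb E\,G(b)\le I(p)/\beta$.*

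*Proof.* Draw $s'$ from $b$, independently of $s$ given $o$. With $\bar O(o)=\sum_sp(s)O(o\mid s)$, the joint law is
$$\mu(s,o,s')=p(s)p(s')\,O(o\mid s)O(o\mid s')/\bar O(o).$$
For a function $\phi:S^2\to\mathbb R$, let
$$\mu'(s,o,s')=p(s)p(s')\sqrt{O(o\mid s)O(o\mid s')}\;e^{\phi(s,s')}.$$
This measure is positive wherever $\mu$ is. Its total mass is $C=\sum_{s,s'}p(s)p(s'){\rm BC}(s,s')e^{\phi(s,s')}$. The pairs $(s,o)$ and $(s',o)$ have the same law, so Jensen's inequality gives
$$
-\ln C\le\mathbb E_\mu\ln\frac{\mu}{\mu'}=I(p)-\mathbb E_\mu\phi .
$$
Taking $\phi=0$ and using $1-C\le-\ln C$ proves the first claim.

For finite $\beta$, take $\phi=\beta\,\mathbf 1[s\ne s']$. Then $C\le1$ and $\mathbb E_\mu\phi=\beta\,\mathbb E\,G(b)$, which proves the second claim. For $\beta=\infty$, the observation laws have disjoint supports, so $G(b)=0$. ∎

The information gained by measuring is limited by the entropy that the transitions create. Min and Russo (2023) use the same accounting for nonstationary bandits. Let $p_t=\sum_s b_t(s)P(\cdot\mid s,a_t)$ be the predicted belief.

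**Lemma 2.** *Every policy satisfies*
$$\mathbb E\sum_t\gamma^tm_tI(p_t)\le \frac h{1-\gamma}.$$
*Consequently, if $\beta>0$,*
$$
\mathbb E\sum_t\gamma^tm_t\,G(b_{t+1})\le\frac{h}{\beta(1-\gamma)}.\tag{3}
$$

*Proof.* The chain rule gives $H(p_t)\le H(b_t)+h$. Given the history and the action pair, the expectation of $H(b_{t+1})$ is $H(p_t)-m_tI(p_t)$. With $H_t=\mathbb E\,H(b_t)$, it follows that
$$\mathbb E[m_tI(p_t)]\le h+H_t-H_{t+1}.$$
Since $H_0=0$, we have $\sum_t\gamma^t(H_t-H_{t+1})=-(1-\gamma)\sum_t\gamma^tH_{t+1}\le0$. This proves the first claim, and Lemma 1 then gives (3). ∎

### 3.2 Performance Loss of ATM

For integers $N\ge1$, define
$$
B_N=\frac{\gamma^{N-1}c+\Delta\sum_{t=0}^{N-1}\gamma^t\big(1-(1-\delta)^t\big)}{1-\gamma^N},\qquad B=\inf_{N\ge1}B_N .
$$
The bound of Krale et al. is $B_1=c/(1-\gamma)$.

**Theorem 1.** *Let a model obey $(\Delta,\delta,h,\beta)$ with $\beta\in(0,\infty]$. For every $N\ge1$,*
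$$
\mathcal L\le B_N+\Big(c+\frac{\Delta(N+1)}2\Big)\frac{h}{\beta(1-\gamma)}.\tag{4}
$$
*Moreover,*
$$
(1-\gamma)\,\mathcal L\le\min\big\{c,\sqrt{2c\Delta u}\big\}+(c+\Delta)\frac h\beta.\tag{5}
$$

*Proof.* We use the ATM control rule and divide time into rounds. Suppose a round starts in belief $b$, and let $e=e(b)$.

- If $\Delta(N-1)e\le c$, the round has $N$ steps and measures only in its last step.
- Otherwise, the round has a single step, in which it measures.

Playing an optimal action of a most likely state shows that $f(b')\le\Delta\,e(b')$ for every belief $b'$. An unmeasured step multiplies the largest entry of the belief by at least $1-\delta$. After $i$ unmeasured steps of the round, the expected gap is therefore at most
$$\Delta\big(1-(1-e)(1-\delta)^i\big)\le\Delta\big(1-(1-\delta)^i\big)+\Delta e.$$

Discounted to its start, a round of the first kind thus costs at most $(1-\gamma^N)B_N+\Delta Ne$. A round of the second kind costs at most $\Delta e+c$. In both cases, a round of length $\ell$ costs at most
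$$
(1-\gamma^\ell)B_N+\Delta e+\min\{\Delta(N-1)e,\ c\}.
$$
A minimum is at most a convex combination, so (2) gives
$$
\min\{\Delta(N-1)e,\ c\}\le(1-e)\,\Delta(N-1)e+e\,c\le\Big(\frac{\Delta(N-1)}2+c\Big)G(b).
$$
Also $\Delta e\le\Delta G(b)$. Hence the round costs at most
$$(1-\gamma^\ell)B_N+\Big(c+\frac{\Delta(N+1)}2\Big)G(b).$$

Multiply by $\gamma^\tau$, where $\tau$ is the starting time of the round, and sum over rounds. The first terms telescope to $B_N$. The initial round has $G(b_0)=0$, and every later round starts at a time $t+1$ with $m_t=1$. So (3) bounds the expected sum of the second terms, and (1) gives (4).

We turn to (5). If $c\le2\Delta u$, the minimum equals $c$ and we take $N=1$. If $\Delta u=0$, never measuring has cost zero. In the remaining case, put $x=\sqrt{2c/(\Delta u)}>2$ and $N=\lceil x\rceil$.

Since $1-(1-\delta)^t\le\delta t$, the quantity $(1-\gamma)B_N$ is at most the average of
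$$\Delta\delta,\quad 2\Delta\delta,\quad\dots,\quad(N-1)\Delta\delta,\quad c$$
with weights proportional to $1,\gamma,\dots,\gamma^{N-1}$. This sequence is nondecreasing, because $(N-1)\Delta\delta\le x\Delta u\le c$. The weights decrease, so by Chebyshev's sum inequality the weighted average is at most the plain average $c/N+\Delta\delta(N-1)/2$. Substituting into (4),
$$
(1-\gamma)\mathcal L\le\frac cN+\frac{\Delta u(N-1)}2+(c+\Delta)\frac h\beta .
$$
The first two terms sum to at most $c/x+\Delta ux/2=\sqrt{2c\Delta u}$. ∎

The policy constructed in this proof satisfies the same bounds. It needs only one MDP solution and the usual belief updates.

### 3.3 Incomplete Measurements

Theorem 1 requires the sensor to distinguish all states. A square-root bound also holds if it distinguishes only those states that call for different actions. Fix an optimal MDP action $a^*(s)$ for each state $s$.

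**Proposition 1.** *Suppose that $\Lambda\ge0$ and $g(s,a^*(s'))\le\Lambda\,(1-{\rm BC}(s,s'))$ for all $s,s'$. Then*
$$(1-\gamma)\mathcal L\le\inf_{0<\rho\le1}\Big(c\rho+\frac{\Lambda h}{\rho}\Big)\le2\sqrt{c\Lambda h}+\Lambda h.$$

*Proof.* Use the ATM control rule and measure independently with probability $\rho$ at each step. The function $f$ is concave, and $b_{t+1}$ has conditional mean $p_t$. Together with Lemma 1, this gives
$$
\mathbb E f(b_{t+1})\le\mathbb E f(p_t)\le\mathbb E\sum_{s,s'}p_t(s)p_t(s')\,g(s,a^*(s'))\le\Lambda\,\mathbb E\,I(p_t).
$$
Since $m_t$ is independent of $p_t$, Lemma 2 gives $\rho\sum_t\gamma^t\,\mathbb E\,I(p_t)\le h/(1-\gamma)$. As $f(b_0)=0$, the first inequality follows from (1).

For the second, take $\rho=1$ if $\Lambda h\ge c$. Otherwise let $\rho$ tend to $\sqrt{\Lambda h/c}$. ∎

## 4 Minimality of the Bound

Our lower bounds use *penalty models*. These have at least two control actions, rewards in $\{0,-\Delta\}$, and a zero-reward action in every state. In such a model $V_{\rm MDP}\equiv0$, $g=-R$ and $D(\pi)=-V(\pi)$.

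To turn cost into loss, we reuse the slightly worse exit from the tightness example of Krale et al.

**Lemma 3.** *Suppose that a penalty model obeys $(\Delta,\delta,h,\beta)$ and that all its policies cost at least $X$. For every $\varepsilon\in(0,\Delta]$, some model with the same $c$ and $\gamma$ obeys the same parameters and has $\mathcal L\ge X-\varepsilon$. It is an ACNO-MDP if the original model is.*

*Proof.* Add a new initial state and an absorbing zero-reward state, each with its own observation symbol. In the new initial state, one action copies a zero-reward action of the old initial state. All other actions have reward $-\varepsilon$ and lead to the absorbing state.

Only the first action has gap zero, so ATM selects it. ATM therefore executes a policy of the original model and has value at most $-X$. The exit has value $-\varepsilon$. ∎

### 4.1 The Exact Worst Case in ACNO-MDPs

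**Lemma 4.** *Consider a penalty ACNO-MDP, and let $\theta\in(0,1]$ and $\zeta\ge0$. Suppose that, from every state and under every fixed sequence of control actions,*
$$\mathbb E\,g(s_t,a_t)\ge\theta\Delta\big(1-(1-\delta)^t\big)-\zeta\qquad\text{for all }t\ge0.$$
*Then every policy costs at least $\theta B-\zeta/(1-\gamma)$.*

*Proof.* Add $\zeta$ to the cost of each step. Let $J$ be the infimum of the resulting total cost over all policies and all known initial states. We must show that $J\ge\theta B$. Randomized policies are mixtures of deterministic ones, so it suffices to consider the latter.

A deterministic policy follows a fixed action sequence until it first measures. If this happens in its $N$-th step, it costs at least $(1-\gamma^N)\theta B_N+\gamma^NJ$. If it never measures, it costs at least $\theta\lim_NB_N\ge\theta B$.

If $J<\theta B$, each of these quantities is at least $(1-\gamma)\theta B+\gamma J>J$. This contradicts the definition of $J$. ∎

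**Theorem 2.** *Let $c\ge0$, $\Delta>0$ and $\gamma,\delta\in(0,1)$. The supremum of $\mathcal L$ over ACNO-MDPs with these parameters is exactly $B$.*

*Proof.* Theorem 1 gives $\mathcal L\le B$.

For the converse, define the *key model* with $S=A=\{1,\dots,K\}$ and $K\ge2$. The reward is $0$ if the action equals the state and $-\Delta$ otherwise. At each step the state is redrawn uniformly with probability $\delta$, and otherwise it stays the same.

Once a redraw has occurred, any fixed action is wrong with probability $1-1/K$. So Lemma 4 applies with $\theta=1-1/K$ and $\zeta=0$. Apply Lemma 3, and let $K\to\infty$ and $\varepsilon\to0$. ∎

### 4.2 Noisy Measurements

For noisy sensors, the leading term of (5) is also optimal, including the coefficient of $h/\beta$.

**Theorem 3.** *Fix $c,\Delta>0$. Consider any sequence of parameters $(\gamma,\delta,h,\beta)$ with $\beta\in(0,\infty)$ and $0<1-\gamma\le\delta$, along which*
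$$u\to0\qquad\text{and}\qquad\frac{h}{\delta\ln(1/\delta)}\to\infty .$$
*The supremum of $\mathcal L$ over models obeying $(\Delta,\delta,h,\beta)$ is*
$$(1+o(1))\,\frac{\sqrt{2c\Delta(\delta+h/\beta)}}{1-\gamma}.$$

A distribution whose largest entry is $1-\delta$ has entropy at least $\delta\ln(1/\delta)$. The second condition asks that $h$ exceed this minimum by an unbounded factor.

Intuitively, the hard models hide each change of state from a geometrically distributed number of measurements, so measuring in bursts does not help. Appendix A.1 contains the proof.

### 4.3 Efficient Planners

The exit in Lemma 3 is easy to find, so one might hope that a better planner has a better guarantee. Call a possibly randomized planner *efficient* if it produces its first $t$ action pairs in time polynomial in $t$, $1/(1-\gamma)$ and the size of the rational input model. For ACNO-MDPs, the policy in the proof of Theorem 1 is efficient and loses at most $\sqrt{2c\Delta\delta}/(1-\gamma)$.

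**Theorem 4.** *Fix rationals $c,\Delta>0$ and $\varepsilon\in(0,1)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient planner guarantees*
$$V(\pi^*)-V(\pi)\le(1-\varepsilon)\,\frac{\sqrt{2c\Delta\delta}}{1-\gamma}$$
*for all $\gamma,\delta$ and all ACNO-MDPs with parameters $c,\gamma,\Delta,\delta$. This holds even when restricted to $\gamma=1-\delta$.*

The proof is in Appendix A.2.

### 4.4 Discussion

**The improvement is strict whenever the parameters allow one.** If $c>\gamma\delta\Delta$, then $B_2<B_1$. If $c\le\gamma\delta\Delta$, then $\Delta\gamma^t(1-(1-\delta)^t)\ge\gamma^{t-1}c$ for all $t\ge1$, so $B=B_1$. The earlier bound is therefore tight exactly when $c\le\gamma\delta\Delta$.

**One-step measuring value does not obey the law.** Krale et al. also suggest approximating the measuring value with $Q_{\rm MDP}$. The resulting rule measures when $\gamma f(p_t)\ge c$. Take the key model with $K=2$ and $\gamma=1-\delta$, fix $c,\Delta>0$, and let $\delta\to0$.

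Before the first measurement, $f(b_t)=\Delta(1-\gamma^t)/2\le\Delta\delta t/2$. The rule therefore waits $\Omega(1/\delta)$ steps and costs $\Omega(1/\delta)$. The policy in the proof of Theorem 1 costs $O(\delta^{-1/2})$ and needs no more planning.

## 5 Related Work

The closest results are those of Krale, Simão and Jansen (2023) and Kapoor and Nair (2025), described in Section 2.3. Square-root trade-offs between inspection cost and undetected failure are classical in reliability theory (Barlow, Hunter and Proschan 1963; Keller 1974). The key model is an inspection problem of this type, and Theorem 2 shows that it is extremal among ACNO-MDPs.

Song et al. (2025) and Bozkurt et al. (2026) bound the loss of policies derived from the underlying MDP in terms of the error of a state estimate. They do not optimize costly measurements, whereas we bound estimation error and measuring cost together from the model parameters.

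Golowich, Moitra and Rohatgi (2022) and Dobson, Jog and Shiu (2026) give quasipolynomial planners for POMDPs whose observations are informative at every step. That assumption fails at an unmeasured step.

Our proofs borrow three ideas. Charging regret to information gain goes back to Russo and Van Roy (2016), and Min and Russo (2023) combine it with entropy rates. Lemma 1 follows the method of Barron and Cover (1991) and Zhang (2006). The test in Appendix A.2 is the fingerprinting technique for one-way space-bounded verifiers, as used by Condon (1991).

## 6 Conclusion

We replaced the bound $c/(1-\gamma)$ for ATM by a square-root law that also covers noisy measurements. We found the exact worst case for ACNO-MDPs and the optimal leading constant for noisy sensors. We also showed that efficient planners cannot improve the noiseless constant unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

We do not claim that the additive term in (5) or the constants in Proposition 1 are optimal. Extending Theorem 4 to the term $h/\beta$, and obtaining the same guarantee while learning the model, remain open.

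## A Proofs

### A.1 Proof of Theorem 3

The upper bound follows from (5), since $h/\beta\le u=o(\sqrt u)$. The lower bound needs one inequality about measuring schedules.

**Lemma 5.** *Let $r\in(0,1)$ and $\alpha=\frac{1+r}{1-r}$. Every nondecreasing map $\nu:\{0,\dots,T-1\}\to\{0,\dots,n\}$ satisfies*
$$\sum_{0\le i<t<T}r^{\nu(t)-\nu(i)}\ge\frac12\Big(\frac{\alpha T^2}{n+\alpha}-T\Big).$$

*Proof.* Let $\ell_j=|\nu^{-1}(j)|$ and $\Gamma_{jk}=r^{|j-k|}$ for $0\le j,k\le n$. The left side equals $(\ell^\top\Gamma\ell-T)/2$. The matrix $\Gamma$ is positive semidefinite, since it is the covariance matrix of a stationary first-order autoregression.

Put $w=(1-r)\mathbf 1+r(\mathbf e_0+\mathbf e_n)$, where $\mathbf e_j$ denotes a unit vector. Summing geometric series gives $\Gamma w=(1+r)\mathbf 1$. The Cauchy–Schwarz inequality now yields
$$
\ell^\top\Gamma\ell\ge\frac{(\ell^\top\Gamma w)^2}{w^\top\Gamma w}=\frac{(1+r)T^2}{n(1-r)+1+r}=\frac{\alpha T^2}{n+\alpha}.\qquad∎
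$$

**Parameters.** Fix $\varepsilon\in(0,1/2)$ and set
$$
K=\lceil1/\varepsilon\rceil,\qquad q=e^{-2\beta},\qquad \lambda=\frac{(1-\varepsilon)h}{2\beta\delta},\qquad r=\frac\lambda{1+\lambda},
$$
$$
T=\lceil u^{1/4}/\delta\rceil,\qquad J=\lceil(1-\gamma)^{-2}\rceil .
$$
Then $\alpha=\frac{1+r}{1-r}=1+2\lambda$, and
$$
(1-\varepsilon)u\le\delta\alpha\le u,\qquad\delta T\to0,\qquad\alpha/T\le u^{3/4},\qquad\gamma^J\to0.\tag{6}
$$

**The model.** A *secret* is a triple $(k,d,v)$, drawn as follows.

- The key $k$ is uniform in $\{1,\dots,K\}$.
- The depth $d\in\{0,\dots,T\}$ is independent of $k$, with $\Pr(d\ge i)=r^i$ for $0\le i\le T$.
- Given $k$ and $d$, the tag $v$ is uniform among $M_d=\lceil q^{-d}\delta^{-2}\rceil$ values.

A state is a list of at most $J$ secrets, and the initial list is empty. At each step, unless the list is full, an independent secret is appended with probability $\delta$.

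The control actions are $1,\dots,K$. The correct action is the key of the last secret, or $1$ if the list is empty. It has reward $0$, and all other actions have reward $-\Delta$.

A measurement returns independent bits, one for each pair $(j,x)$ of a position $j\le J$ and a possible secret $x$. Bit $(j,x)$ equals $1$ if $x$ is the $j$-th entry of the list. Otherwise it equals $1$ with probability $q$.

For any two distinct lists, some bit is forced to $1$ under one list and is Bernoulli$(q)$ under the other. Bhattacharyya coefficients multiply over independent coordinates, so ${\rm BC}\le\sqrt q=e^{-\beta}$.

Let $H_2$ denote binary entropy. Since $\mathbb E\,d\le\lambda$, each transition has entropy at most
$$
H_2(\delta)+\delta\big(\ln K+\ln(T+1)+2\beta\lambda+\ln(2\delta^{-2})\big)=(1-\varepsilon)h+O\big(\delta\ln(1/\delta)\big).
$$
This is eventually at most $h$. We thus have a penalty model obeying $(\Delta,\delta,h,\beta)$.

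**A new secret stays hidden for $d$ measurements.** Fix a list of length $j-1<J$, a key $k$ and a depth $d$. We compare two laws of $d$ measurement results. Under the first, the list is unchanged. Under the second, $(k,d,v)$ has been appended, with $v$ uniform.

The likelihood ratio of the second law to the first is
$$
Y=\frac1{M_d}\sum_v q^{-d}\,\mathbf 1\big[\text{bit }(j,(k,d,v))\text{ is }1\text{ in all }d\text{ results}\big].
$$
Under the first law the summands are independent, with mean $1$ and variance at most $q^{-d}$. The total variation distance between the two laws is therefore
$$
\tfrac12\,\mathbb E|Y-1|\le\tfrac12\sqrt{q^{-d}/M_d}\le\delta.\tag{7}
$$

**The cost of a block.** Fix a policy, which we may take to be deterministic, and cut time into blocks of $T$ steps. Consider a block that starts before time $J$, so that the list is not yet full. Condition on all states and observations up to its start, and renumber its times as $0,\dots,T-1$.

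Put $\nu(t)=m_0+\dots+m_{t-1}$ and $n=\nu(T-1)$. Let $\Pr_0$ and $\mathbb E_0$ refer to the process conditioned on no secret being appended during the block. That event has probability at least $(1-\delta)^T$. The expected number of measurements in the block is thus at least $(1-\delta)^T\,\mathbb E_0n$.

For $0\le i<t<T$, let $E_{i,t}$ be the event that, among the first $t$ transitions, exactly the one from time $i$ to $i+1$ appends a secret. For fixed $t$ these events are disjoint, and each has probability at least $\delta(1-\delta)^T$.

Condition on $E_{i,t}$ and on the key $k$ and depth $d$ of the new secret. The history up to time $i$ has the same law as under $\Pr_0$. The state is constant from time $i+1$ to time $t$, so we may draw the measurement results for this period in advance and hand them out in order.

The event $\{\nu(t)-\nu(i)\le d,\ a_t\ne k\}$ depends only on the history up to time $i$ and the first $d$ of these results. By (7), its probability is at least its $\Pr_0$-probability minus $\delta$. Averaging over $k$ and $d$ gives
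$$
\Pr(a_t\text{ is wrong}\mid E_{i,t})\ge(1-\varepsilon)\,\mathbb E_0\,r^{\nu(t)-\nu(i)}-\delta .
$$

All costs are nonnegative, and $\gamma^t\ge(1-\delta)^T$ within the block. Discounted to its start, the block therefore costs at least
$$
(1-\delta)^{2T}\Big(\mathbb E_0\Big[cn+(1-\varepsilon)\Delta\delta\sum_{i<t}r^{\nu(t)-\nu(i)}\Big]-\frac{\Delta\delta^2T^2}2\Big).
$$
We apply Lemma 5 to the sum. For every $n$, the inequality of arithmetic and geometric means gives
$$
c(n+\alpha)+\frac{(1-\varepsilon)\Delta\delta\alpha T^2}{2(n+\alpha)}\ge T\sqrt{2(1-\varepsilon)c\Delta\delta\alpha}.
$$
Once $\delta T\le1$, the block thus costs at least
$$
(1-\delta)^{2T}\,T\Big(\sqrt{2(1-\varepsilon)c\Delta\delta\alpha}-\frac{c\alpha}T-\Delta\delta\Big)\ \ge\ (1-\varepsilon-o(1))\,T\sqrt{2c\Delta u}.
$$
The last step uses (6) and $\delta\le u$. The estimate is uniform over policies and over the conditioning.

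**Summing the blocks.** The discount factors of the blocks that start before time $J$ add up to at least
$$\frac{1-\gamma^J}{1-\gamma^T}\ge\frac{1-o(1)}{(1-\gamma)T}.$$
Hence every policy costs at least $(1-\varepsilon-o(1))\sqrt{2c\Delta u}/(1-\gamma)$. Lemma 3, with an arbitrarily small exit penalty, gives the same lower bound on the supremum of $\mathcal L$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### A.2 Proof of Theorem 4

We show that a planner with the stated guarantee decides satisfiability. Let $\varphi$ be a CNF formula with $n$ variables and $n'$ clauses, and put $L=nn'$. Choose $K=\lceil8/\varepsilon\rceil$ and a prime $Z\ge8n/\varepsilon$ of size $O(n/\varepsilon)$. Let
$$\gamma=1-\delta,\qquad X=\frac{\sqrt{2c\Delta\delta}}{1-\gamma}=\sqrt{2c\Delta/\delta}.$$
We take $1/\delta\ge2$ to be an integer of size $O(L^2)$, large enough that
$$c+\Delta/2+2L\Delta\le\varepsilon X/4.\tag{8}$$

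**The test.** Split a word of $L$ bits into $n'$ assignments $w^1,\dots,w^{n'}\in\{0,1\}^n$. The word *passes with seed* $z\in\mathbb F_Z$ if both of the following hold:

- each $w^j$ satisfies clause $j$;
- the fingerprint $\sum_{i=1}^nw^j_iz^{i-1}\in\mathbb F_Z$ is the same for all $j$.

This can be checked in one pass by storing the position, two field elements and two flags. The test therefore has polynomially many memory states.

If $\varphi$ is satisfiable, a repeated satisfying assignment passes with every seed. If it is not, every word that passes the clause checks contains two different assignments. Their fingerprints differ by a nonzero polynomial in $z$ of degree less than $n$. So each word passes with fewer than $n$ seeds.

**The model.** A state consists of a clock modulo $L$, a key in $\{1,\dots,K\}$, a seed and a mode. The mode is *idle*, *alarm*, or a memory state of a running test. Initially the clock is $0$ and the mode is idle.

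A control action consists of a bit and a guess in $\{1,\dots,K\}$. The reward is $-\Delta$ if the mode is alarm and the guess differs from the key. Otherwise it is $0$.

The clock advances at every step. With probability $\delta$ a *reset* occurs: the key and the seed are redrawn uniformly and independently, and the mode becomes idle. Otherwise the key and the seed stay the same, and the mode changes as follows.

- An alarm persists.
- An idle mode persists unless the clock shows $0$. In that case a new test starts and reads the current bit.
- A running test reads the current bit.
- After a test has read its last bit, the mode becomes idle if the word passed and alarm if it failed.

This is a penalty ACNO-MDP of polynomial size with parameters $c,\gamma,\Delta,\delta$.

**Satisfiable formulas.** Repeating a word that passes with every seed, and never measuring, never raises an alarm. Thus $V(\pi^*)=0$, and the planner's policy costs at most $(1-\varepsilon)X$.

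**Unsatisfiable formulas.** Fix a starting state and a sequence of control actions. Condition on the last reset up to time $t$ occurring on the transition into a given time $j\le t-2L$. A complete test then runs between times $j$ and $t$, on a fixed word and with a uniform seed. The key is uniform and independent of the seed. So the reward at time $t$ is $-\Delta$ with conditional probability at least
$$\theta=(1-n/Z)(1-1/K)\ge1-\varepsilon/4 .$$

For $t\ge2L$, the probability that such a $j$ exists is
$$(1-\delta)^{2L}-(1-\delta)^t\ge1-(1-\delta)^t-2L\delta.$$
For $t<2L$, the right side is nonpositive. Lemma 4 therefore applies with $\zeta=2L\delta\Delta$, and every policy costs at least $\theta B-2L\Delta$.

To bound $B$, put $y=1-\gamma^N\in[\delta,1)$. Summing the geometric series with $\gamma=1-\delta$ gives
$$
B_N=\frac{c\gamma^{N-1}}y+\frac{\Delta(y-\delta)}{\delta(2-\delta)}\ \ge\ \frac{c(1-y)}y+\frac{\Delta(y-\delta)}{2\delta}\ \ge\ X-c-\frac\Delta2 .
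$$
By (8), every policy costs at least $(1-\varepsilon/2)X$.

**Deciding satisfiability.** The planner's costs in the two cases are separated by $\varepsilon X/2$. Each step costs between $0$ and $c+\Delta$. We simulate the planner for $O(\delta^{-1}\ln(1/\delta))$ steps and average polynomially many independent runs. By Hoeffding's inequality, this estimates its cost to within $\varepsilon X/5$ with probability at least $2/3$. The whole procedure takes polynomial time, so satisfiability is in $\mathsf{BPP}$. ∎
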